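\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\e}{\varepsilon}
\newcommand{\ol}{\overline}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\argmin}{argmin}

\title{Accelerated proximal-gradient algorithms for fractional programming: optimal rates and strong convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} We study the minimization of the ratio of a convex and a concave function in a real Hilbert space. For this problem Bo\c t and Csetnek gave a proximal-gradient algorithm with rate $O(1/k)$ and weakly convergent iterates, and asked how to accelerate it. We give a single-loop algorithm with the same work per iteration which satisfies a nonasymptotic $O(1/k^2)$ estimate, has rate $o(1/k^2)$ on every fixed problem, and converges strongly to an explicitly characterized solution. The denominator need not be bounded, the optimal value may be zero, and both functions may have a smooth and a nonsmooth part. A lower bound shows that the order $1/k^2$ is optimal for deterministic first-order methods. When the accuracy is prescribed, a second algorithm matches this bound up to an absolute constant in the leading term.
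\vspace{1ex}

\noindent\textbf{Key Words.} fractional programming, Nesterov acceleration, Tikhonov regularization, strong convergence, oracle complexity
\vspace{1ex}

\noindent\textbf{AMS subject classification.} 65K05, 90C25, 90C32, 90C60

\section{Introduction and preliminaries}

The subject of this paper is the problem
\begin{equation}\label{fp}
\ol\theta:=\inf_{x\in S}\frac{f(x)}{g(x)},
\end{equation}
where $S$ is a closed convex subset of a real Hilbert space $\HH$, the numerator is convex and nonnegative on $S$, and the denominator is concave and positive on $S$. Dinkelbach's method \cite{dink} alternates between minimizing $f-\theta g$ over $S$ and replacing $\theta$ by the ratio at the minimizer. Bo\c t and Csetnek \cite{bc} showed that, if $\nabla g$ is $L$-Lipschitz continuous, one proximal-gradient step can take the place of each minimization. Their theorem on convergence to global solutions \cite[Theorem 7]{bc} assumes that $g$ is bounded on $S$. It gives, for every solution $\ol x$,
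\begin{equation}\label{old}
\frac{f(x^k)}{g(x^k)}-\ol\theta\le \frac{f(x^0)}{g(x^0)}\cdot\frac{\sup_S g+L\|\ol x-x^0\|^2}{k\,g(\ol x)},
\end{equation}
and it gives weak convergence of the iterates when $\ol\theta>0$. In \cite[Section 3]{bc} they ask for a faster version based on Nesterov extrapolation, and for a version which allows a nonsmooth denominator.

Later work added extrapolation \cite{bdl} and full splitting \cite{blt} for broad classes of nonconvex ratios, with convergence statements about stationary points. For global minimization with a concave denominator there are coordinate methods with rate $O(1/k)$ \cite{yuan} and subgradient methods; see \cite{an} and its references. The accelerations of Dinkelbach's method in \cite{czx,wcx} count exact solutions of the parametric subproblem. If $f/g$ is smooth and $g$ is bounded, then the ratio is quasar-convex with parameter $g(\ol x)/\sup_S g$, and one can turn to the accelerated methods of \cite{hss,mr}. These use this parameter and inner searches, and their complexity grows linearly in its reciprocal. We know of no earlier single-loop method which improves the order in \eqref{old} under the hypotheses of \cite{bc}.

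Our main result, Theorem \ref{main}, answers both questions for concave denominators. In the setting of \cite{bc} our algorithm uses one gradient, one proximal step and one evaluation of $f$ and $g$ per iteration, and the only constant it needs is $L$. It satisfies
\[
\frac{f(x^k)}{g(x^k)}-\ol\theta\le \frac{c^2\Lambda^2\,\ol\theta L\|\ol x-x^0\|^2}{k^2\,g(\ol x)}+\text{a geometrically decaying term},
\]
where $c$ is an absolute constant and $\Lambda\le 1+\ln(\sup_S g/g(\ol x))$ is finite even if $g$ is unbounded. The left-hand side is moreover $o(1/k^2)$, and the iterates converge in norm, whether or not $\ol\theta>0$. Subsection \ref{sub2} shows that the order of the estimate cannot be improved. We do not treat the convex denominators which are also studied in \cite{bc}.

The obstacle to acceleration is the update of $\theta$. It adds to the usual Lyapunov function a multiple of $g(x^k)-g(\ol x)$, which has no sign and is unknown to the algorithm. We regularize the numerator, and we freeze the momentum and the regularization parameter whenever a step makes unusually large progress. The main work is to bound the number of these steps.

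Several ingredients are borrowed. The basic step is Nesterov's \cite{nes}, in the form of Auslender and Teboulle \cite{at}, with the monotone safeguard of Beck and Teboulle \cite{bt}. For convex objectives, extrapolation alone does not give strong convergence \cite{btung}, and vanishing Tikhonov terms are a known remedy \cite{al,las,she}. The distinction between two kinds of steps is inspired by bundle-level methods \cite{lan}, and the largest distance travelled is used as an estimate of the distance to a solution in \cite{ihc}.

We write $\to$ and $\rightharpoonup$ for strong and weak convergence, $\partial$ for the convex subdifferential, and $A\lesssim B$ if $A$ is at most an absolute constant times $B$. Standard facts of convex analysis are taken from \cite{bauc}. In particular, a proper, lower semicontinuous and $\mu$-strongly convex function $\phi$ has a unique minimizer $p$ on every closed convex set which meets $\dom\phi$, and all $u$ in this set satisfy
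\begin{equation}\label{sc}
\phi(u)\ge\phi(p)+\frac\mu2\|u-p\|^2 .
\end{equation}

The following lemma will be used to count iterations. Its idea, that Newton steps for a ratio are paid for by the decrease of either a slope or a residual, goes back to Radzik \cite{rad}.

\begin{lemma}\label{count}
Let $J$ be a nonempty finite set of integers, and let $K$ and $a_j,v_j,d_j,\omega_j$, $j\in J$, be positive numbers such that
\[
\omega_jv_j\le a_jd_j\quad\forall j\in J,\qquad
a_n\sum_{j\in J,\ i\le j\le n}d_j\le Kv_i\quad\forall i,n\in J,\ i\le n.
\]
Then
\[
\sum_{j\in J}\omega_j\le 4K\Big(1+\log_2\frac{\max_j a_j}{\min_j a_j}+\log_2\frac{\max_j v_j}{\min_j v_j}\Big).
\]
\end{lemma}

\begin{proof}
We may take $J=\{1,\dots,m\}$. The numbers $A_j:=\max_{l\ge j}a_l$ and $V_j:=\min_{l\le j}v_l$ are nonincreasing in $j$. Split $J$ into the maximal intervals on which both $\lfloor\log_2(A_1/A_j)\rfloor$ and $\lfloor\log_2(V_1/V_j)\rfloor$ are constant. Their number is at most the expression in parentheses. On such an interval $[i,n]$ we have $a_j\le2A_n$ and $v_j\ge V_i/2$. Choose $i'\le i$ and $n'\ge n$ with $V_i=v_{i'}$ and $A_n=a_{n'}$. Then
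\[
\sum_{j=i}^n\omega_j\le\frac{4a_{n'}}{v_{i'}}\sum_{j=i'}^{n'}d_j\le4K.\qedhere
\]
\end{proof}

\section{Two accelerated proximal-gradient algorithms}

Both algorithms address the following problem.

\begin{problem}\label{pr}
Solve \eqref{fp}, where $S\subseteq\HH$ is closed and convex, $f=f_1+f_2$, $g=g_1+g_2$, the set $C$ of optimal solutions is nonempty, and:
\begin{itemize}
\item[$(H_f)$] $f_1:\HH\to\R\cup\{+\infty\}$ is convex and lower semicontinuous with $D:=S\cap\dom f_1\ne\emptyset$, the function $f_2:\HH\to\R$ is convex with $L_f$-Lipschitz continuous gradient, and $f\ge0$ on $S$;
\item[$(H_g)$] $g_1:\HH\to\R$ is concave and continuous, $g_2:\HH\to\R$ is concave with $L_g$-Lipschitz continuous gradient, and $g>0$ on $S$.
\end{itemize}
Here $L_f,L_g\ge0$ are not both zero. We set $L(\theta):=L_f+\theta L_g$.
\end{problem}

The setting of \cite[Theorem 7]{bc} is the case $f_2=g_1=0$, $L_f=0$, $\sup_Sg<+\infty$. For $\theta\ge0$ and $y\in\HH$ define the convex function
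\[
\ell_{\theta,y}(x):=f_1(x)-\theta g_1(x)+f_2(y)-\theta g_2(y)+\langle\nabla f_2(y)-\theta\nabla g_2(y),x-y\rangle .
\]
By convexity and the descent lemma \cite[Lemma 1.2.3]{nes},
\begin{equation}\label{model}
\ell_{\theta,y}(x)\le f(x)-\theta g(x)\le\ell_{\theta,y}(x)+\frac{L(\theta)}2\|x-y\|^2\quad\forall x\in D.
\end{equation}
A \emph{proximal-gradient step} minimizes over $S$ the sum of $\ell_{\theta,y}$ and a positive multiple of the squared distance to a point. In the setting of \cite{bc} this is the operation used there, namely a gradient step for $g$ followed by a proximal step for $f$ on $S$.

\subsection{A single-loop algorithm}

\begin{algorithm}\label{alg}
\texttt{Initialization}: Choose $x^0\in D$. If $f(x^0)=0$, stop, since $x^0\in C$. Otherwise set
\[
q:=\tfrac12\|\cdot-x^0\|^2,\quad z^0:=x^0,\quad r_0:=0,\quad\theta_0:=\frac{f(x^0)}{g(x^0)},\quad\mu_0:=L(\theta_0).
\]
\texttt{For} $k\ge0$ \texttt{set}:
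\begin{align*}
\tau_k&:=\frac2{1+\sqrt{1+4L(\theta_k)/\mu_k}},\qquad y^k:=(1-\tau_k)x^k+\tau_kz^k;\\
p^k&:=\argmin_{x\in S}\Big[\ell_{\theta_k,y^k}(x)+\frac{\mu_k}{2\tau_k}\big\|x-(1-\tau_k)z^k-\tau_kx^0\big\|^2\Big];\\
w^k&:=(1-\tau_k)x^k+\tau_kp^k,\qquad\rho_k:=\max\{r_k,\|p^k-x^0\|\};\\
\Delta_k&:=\max\{0,\ \theta_kg(w^k)-f(w^k)-\mu_kq(w^k)\};\\
x^{k+1}&:=w^k\ \text{ if }\Delta_k>0,\qquad x^{k+1}:=x^k\ \text{ otherwise};\\
(z^{k+1},r_{k+1},\mu_{k+1})&:=
\begin{cases}
\big(p^k,\ \rho_k,\ \mu_k/(1+\tau_k/20)\big)&\text{if }12\Delta_k\le\tau_k\mu_k\rho_k^2,\\
(z^k,\ r_k,\ \mu_k)&\text{otherwise};
\end{cases}\\
\theta_{k+1}&:=\frac{f(x^{k+1})+\mu_{k+1}q(x^{k+1})}{g(x^{k+1})}.
\end{align*}
\end{algorithm}

We call step $k$ \emph{full} if $12\Delta_k\le\tau_k\mu_k\rho_k^2$, and \emph{frozen} otherwise. Let $k_0$ be the index of the first full step, with $k_0=+\infty$ if there is none. By induction, all the points generated lie in $D$, and $\theta_k>0$ because $f(x^0)>0$. The number $\tau_k\in(0,1)$ satisfies
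\begin{equation}\label{tau}
L(\theta_k)\tau_k^2=(1-\tau_k)\mu_k,\qquad\frac1{\tau_k}\le1+\sqrt{L(\theta_k)/\mu_k}.
\end{equation}

The algorithm commutes with translations. In the next two lemmas and in the proof of Theorem \ref{main} we therefore take $x^0=0$, so that $q=\frac12\|\cdot\|^2$. We use the notation
\begin{gather*}
h_k:=\theta_kg-f,\qquad C_k:=\{u\in D:h_k(u)\ge0\},\\
\alpha(z,u):=q(u)-\tfrac12\|u-z\|^2=\langle z,u\rangle-\tfrac12\|z\|^2.
\end{gather*}

\begin{lemma}\label{step}
For all $k\ge0$ and $u\in D$,
\begin{gather}
g(x^{k+1})(\theta_k-\theta_{k+1})=\Delta_k+(\mu_k-\mu_{k+1})q(x^{k+1}),\label{dec}\\
\frac{\tau_k}{\mu_k}h_k(u)+(1-\tau_k)\alpha(z^k,u)\le\alpha(p^k,u)+\frac{\Delta_k}{\mu_k}.\label{key}
\end{gather}
\end{lemma}

\begin{proof}
Let $\Psi:=\mu_kq-h_k$. Then $\Psi(x^k)=0$ and $\Psi(x^{k+1})=-\Delta_k\le\Psi(w^k)$. The value of $\Psi(x^{k+1})$ and the definition of $\theta_{k+1}$ give \eqref{dec}.

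Let $m:=\ell_{\theta_k,y^k}+\mu_kq$, so that $m\le\Psi$ on $D$. The point $p^k$ minimizes over $S$ the $\mu_k$-strongly convex function $\tau_km+\frac{(1-\tau_k)\mu_k}2\|\cdot-z^k\|^2$. Since $w^k-y^k=\tau_k(p^k-z^k)$, we obtain from \eqref{model}, \eqref{tau}, the convexity of $m$, the inequality $m(x^k)\le0$ and \eqref{sc} that
\begin{align*}
-\Delta_k&\le m(w^k)+\frac{(1-\tau_k)\mu_k}2\|p^k-z^k\|^2
\le\tau_km(p^k)+\frac{(1-\tau_k)\mu_k}2\|p^k-z^k\|^2\\
&\le\tau_k\Psi(u)+\frac{(1-\tau_k)\mu_k}2\|u-z^k\|^2-\frac{\mu_k}2\|u-p^k\|^2 .
\end{align*}
Dividing by $\mu_k$ and rearranging gives \eqref{key}.
\end{proof}

By \eqref{dec}, the sequence $(\theta_k)_{k\ge0}$ is nonincreasing. Hence $h_{k+1}\le h_k$ on $D$ and $C\subseteq C_{k+1}\subseteq C_k$. The definition of $\theta_n$ gives
\begin{equation}\label{id}
h_k(x^n)=g(x^n)(\theta_k-\theta_n)+\mu_nq(x^n),\qquad \mu_nq(x^n)\le g(x^n)(\theta_n-\ol\theta),
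\end{equation}
so $x^n\in C_k$ for $n\ge k$. For $k\le k_0$ we have
\begin{equation}\label{init}
z^k=0,\qquad r_k=0,\qquad\mu_k=\mu_0,\qquad\tau_k\ge\frac2{1+\sqrt5}>\frac35 .
\end{equation}

\begin{lemma}\label{cert}
For all $k>k_0$ and $u\in C_k$,
\begin{equation}\label{three}
r_k\le3\|u\|,\qquad h_k(u)\le2\mu_k\|u\|^2,\qquad h_k(u)\le3\mu_kr_k\|u\|.
\end{equation}
In particular, $r_k/3\le\|x^k\|\le6r_k$.
\end{lemma}

\begin{proof}
We first show by induction that
\begin{equation}\label{inv}
\frac{h_k(u)}{2\mu_k}\le\alpha(z^k,u)+\frac{r_k^2}{12}\quad\forall k>k_0\ \ \forall u\in C_k.
\end{equation}
A frozen step preserves \eqref{inv}, since it can only decrease $h_k$ and shrink $C_k$. Let step $k$ be full and let $u\in C_{k+1}$. Then $r_{k+1}^2/12\ge\Delta_k/\mu_k+(1-\tau_k)r_k^2/12$, so \eqref{key} yields
\[
\alpha(z^{k+1},u)+\frac{r_{k+1}^2}{12}\ge\frac{\tau_k}{\mu_k}h_k(u)+(1-\tau_k)\Big(\alpha(z^k,u)+\frac{r_k^2}{12}\Big).
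\]
The right-hand side is at least $\frac3{5\mu_k}h_k(u)$ if $k=k_0$, by \eqref{init}. It is at least $\frac{1+\tau_k}{2\mu_k}h_k(u)$ if $k>k_0$, by the induction hypothesis. Both coefficients exceed $\frac{1+\tau_k/20}{2\mu_k}=\frac1{2\mu_{k+1}}$, and $h_k(u)\ge h_{k+1}(u)\ge0$. This proves \eqref{inv}.

Now fix $k>k_0$ and $u\in C_k$. Since $r_k=\max_{k_0<j\le k}\|z^j\|$, there is $j\in(k_0,k]$ with $\|z^j\|=r_j=r_k$. As $u\in C_j$, inequality \eqref{inv} at the index $j$ gives $0\le r_k\|u\|-\frac5{12}r_k^2$. Thus $r_k\le\frac{12}5\|u\|$, and so
\[
\frac{r_k^2}{12}\le\frac15r_k\|u\|\le\frac12\|u\|^2.
\]
Inserting this and $\alpha(z^k,u)\le\min\{\frac12\|u\|^2,r_k\|u\|\}$ into \eqref{inv} gives \eqref{three}. For the last assertion take $u=x^k$ and use $h_k(x^k)=\frac{\mu_k}2\|x^k\|^2$.
\end{proof}

Our main result reads as follows. The quantities $b,\Theta,M,\Lambda$ enter only the analysis.

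\begin{theorem}\label{main}
There is an absolute constant $c>0$ such that, for every instance of Problem \ref{pr}, the sequences of Algorithm \ref{alg} have the following properties.
\begin{enumerate}
\item[(i)] Let $\ol x\in C$ and $\xi\in\partial(-g)(x^0)$, and set
\begin{gather*}
b:=\frac{\|\ol x-x^0\|^2}{g(\ol x)},\qquad\Theta:=\theta_0+b\mu_0,\\
M:=\min\Big\{\sup_Sg,\ 2g(x^0)+\frac{4\Theta\|\xi\|^2}{\mu_0}\Big\},\qquad\Lambda:=1+\ln\frac M{g(\ol x)}.
\end{gather*}
Then $1\le\Lambda<+\infty$, the sequence $(\theta_k)_{k\ge0}$ is nonincreasing, and for all $k\ge1$
\begin{equation}\label{rate}
0\le\frac{f(x^k)}{g(x^k)}-\ol\theta\le\theta_k-\ol\theta\le\frac{c^2\Lambda^2L(\ol\theta)\,b}{k^2}+\Theta\exp\Big(\Lambda-\frac k{c\sqrt{1+L_gb}}\Big).
\end{equation}
\item[(ii)] The function $\|\cdot-x^0\|^2/g$ has a unique minimizer $x^*$ on $C$. The sequence $(x^k)_{k\ge0}$ converges strongly to $x^*$, and
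\[
\frac{f(x^k)}{g(x^k)}-\ol\theta=o\Big(\frac1{k^2}\Big)\quad\text{as }k\to+\infty.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Recall that $x^0=0$, and write $R:=\|\ol x\|$ and $\ol g:=g(\ol x)$. A subgradient $\xi$ exists because $-g$ is convex and continuous. Since $h_k(\ol x)=\ol g(\theta_k-\ol\theta)$, Lemma \ref{cert} gives
\begin{equation}\label{gap}
\theta_k-\ol\theta\le2b\mu_k,\qquad\ol g(\theta_k-\ol\theta)\le3\mu_kr_kR,\qquad r_k\le3R\qquad\forall k>k_0.
\end{equation}
Let $B:=4\Theta/\mu_0$. By \eqref{id}, \eqref{init} and \eqref{gap}, every $u\in\{\ol x\}\cup\{x^k:k\ge0\}$ satisfies $\|u\|^2\le Bg(u)$. Therefore
\[
g(u)\le g(0)+\|\xi\|\sqrt{Bg(u)}\le g(0)+\tfrac12B\|\xi\|^2+\tfrac12g(u).
\]
It follows that
\begin{equation}\label{bdd}
\ol g\le M,\qquad g(x^k)\le M,\qquad\|x^k\|^2\le Bg(x^k)\le BM\qquad\forall k\ge0,
\end{equation}
and in particular $\Lambda\ge1$. If $x^0\in C$, then $\theta_k=\ol\theta$ for all $k$, hence $x^k=x^0$ by \eqref{id}, and all assertions hold. From now on let $x^0\notin C$.

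\medskip
(i) Only the last inequality in \eqref{rate} remains to be shown. Fix $N\ge1$ with $\e:=\theta_N-\ol\theta>0$, and put
\[
Q:=\Lambda+\ln(\Theta/\e)\ge1,\qquad d_j:=\theta_j-\theta_{j+1}.
\]
By \eqref{dec}, every frozen step $j$ satisfies $g(x^{j+1})d_j=\Delta_j>0$. We bound $N$ in three stages.

\emph{I. The steps before $k_0$.} Let $J:=\{j:0\le j<\min\{N,k_0\}\}$ and suppose that $J\neq\emptyset$. Every $j\in J$ is frozen, so $\mu_0\|p^j\|^2\le20\Delta_j$ by \eqref{init}. Then \eqref{key} and \eqref{init} give
\begin{equation}\label{first}
h_j(u)\le\tfrac53\big(\Delta_j+\mu_0\|p^j\|\|u\|\big)\le2\Delta_j+8\sqrt{\mu_0\Delta_j}\,\|u\|\quad\forall u\in D.
\end{equation}
For $i\le n$ in $J$ we deduce from \eqref{id} and \eqref{first} that
\[
g(x^{n+1})(\theta_i-\theta_{n+1})\le2\Delta_i+8\sqrt{\mu_0\Delta_i}\,\|x^{n+1}\|-\frac{\mu_0}2\|x^{n+1}\|^2\le34\Delta_i.
\]
So Lemma \ref{count} applies with $a_j=g(x^{j+1})$, $v_j=\Delta_j$, $\omega_j=1$ and $K=34$. Taking $u=\ol x$ in \eqref{first} yields $\e\le2\Delta_j/\ol g+8\sqrt{b\mu_0\Delta_j/\ol g}$. One of the two summands is at least $\e/2$, and $\max\{\e,b\mu_0\}\le\Theta$. Hence
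\[
\frac{\ol g\,\e^2}{256\,\Theta}\le\Delta_j\le\theta_0g(x^{j+1})\le\Theta M\quad\forall j\in J.
\]
Both quotients in Lemma \ref{count} are thus at most $256(M/\ol g)(\Theta/\e)^2$. We conclude that
\begin{equation}\label{phase1}
\min\{N,k_0\}\lesssim Q,
\end{equation}
which is also true if $J=\emptyset$.

\emph{II. The steps after $k_0$.} For $k_0<j\le N$ let $t_j:=2b\mu_j/\e$. These numbers are nonincreasing, and $t_j\ge1$ by \eqref{gap}. We claim that
\begin{equation}\label{tail}
\sum_{j=k}^{N-1}\tau_j\lesssim\Lambda+\ln t_k\qquad\text{whenever }k_0<k<N.
\end{equation}
A full step satisfies $\tau_j\le21\ln(1+\tau_j/20)=21\ln(t_j/t_{j+1})$. So the full steps contribute at most $21\ln t_k$.

Let $J$ now be the set of frozen steps in $[k,N-1]$, and suppose that it is nonempty. For $j\in J$ we have $\mu_{j+1}=\mu_j$ and $r_{j+1}=r_j$, and $r_j>0$ by \eqref{gap}. Set
\[
a_j:=\frac{g(x^{j+1})}{r_j},\qquad v_j:=\frac{\mu_jr_j}{12}.
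\]
Since step $j$ is frozen, $a_jd_j=\Delta_j/r_j\ge\tau_jv_j$. For $i\le n$ in $J$, \eqref{id} and Lemma \ref{cert} give
\[
a_n(\theta_i-\theta_{n+1})\le\frac{h_i(x^{n+1})}{r_n}\le\frac{3\mu_ir_i\|x^{n+1}\|}{r_{n+1}}\le18\mu_ir_i=216\,v_i .
\]
So Lemma \ref{count} applies with $\omega_j=\tau_j$ and $K=216$. To estimate the two quotients, note that \eqref{gap} and \eqref{bdd} imply
\[
\frac{\ol g\e}{3R}\le\mu_jr_j\le3\mu_kR,\qquad a_j\le\frac{3MR\mu_k}{\ol g\e}\qquad\forall j\in J.
\]
Furthermore, by Lemma \ref{cert}, \eqref{id} and \eqref{gap},
\[
\frac{\mu_jr_j^2}{18}\le\mu_{j+1}q(x^{j+1})\le g(x^{j+1})(\theta_{j+1}-\ol\theta)\le g(x^{j+1})\frac{3\mu_jr_jR}{\ol g},
\]
that is, $a_j\ge\ol g/(54R)$. Consequently $\max v_j/\min v_j\le\frac92t_k$ and $\max a_j/\min a_j\le81t_kM/\ol g$. This proves \eqref{tail}.

\emph{III. Summation.} For $k_0<j<N$, \eqref{gap} gives $L(\theta_j)\le L(\ol\theta)+2L_gb\mu_j$. By \eqref{tau},
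\begin{equation}\label{one}
1\le\tau_j\big(1+\sqrt{2L_gb}\big)+\frac{\tau_j}{\sqrt{t_j}}\sqrt{\frac{2L(\ol\theta)b}\e}.
\end{equation}
Since $t_j\le2\Theta/\e$, estimate \eqref{tail} yields $\sum_{k_0<j<N}\tau_j\lesssim Q$. Next, for each integer $i\ge0$ group the indices with $2^i\le t_j<2^{i+1}$, and apply \eqref{tail} at the first index of each nonempty group. This gives
\[
\sum_{k_0<j<N}\frac{\tau_j}{\sqrt{t_j}}\lesssim\sum_{i\ge0}2^{-i/2}(\Lambda+i+1)\lesssim\Lambda .
\]
We sum \eqref{one} over $k_0<j<N$, add \eqref{phase1}, and add $1$ for the step $k_0$. For a suitable absolute constant $c$ we get
\[
N\le c\,\max\Big\{\Lambda\sqrt{L(\ol\theta)b/\e},\ \ Q\sqrt{1+L_gb}\Big\}.
\]
Solving each of the two alternatives for $\e$ proves \eqref{rate} for $k=N$.

\medskip
(ii) The set $C=\{u\in S:f(u)-\ol\theta g(u)\le0\}$ is closed and convex. Let $s^*:=\inf_Cq/g$. For $s>s^*$ the sets $\{u\in C:q(u)\le sg(u)\}$ are nested, nonempty, closed and convex. They are bounded because $g(u)\le g(0)+\|\xi\|\|u\|$. By weak compactness they have a common point $x^*$, and this point attains $s^*$. Since $0\notin C$, we have $s^*>0$. The $1$-strongly convex function $q-s^*g$ attains its minimum $0$ on $C$ at $x^*$, so by \eqref{sc}
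\begin{equation}\label{growth}
q(u)-s^*g(u)\ge\tfrac12\|u-x^*\|^2\quad\forall u\in C.
\end{equation}
In particular $x^*$ is unique. We now take $\ol x=x^*$, so that $\ol g=g(x^*)$ and $b=2s^*$. Define
\[
s_k:=\frac{q(x^k)}{g(x^k)},\qquad\sigma_k:=\frac{\theta_k-\ol\theta}{\mu_k}.
\]
Then
\begin{equation}\label{diff}
0\le\frac{f(x^k)}{g(x^k)}-\ol\theta=\mu_k(\sigma_k-s_k).
\end{equation}

\emph{I. Weak cluster points.} By \eqref{bdd}, every subsequence has a further subsequence along which
\begin{equation}\label{sub}
x^k\rightharpoonup u,\qquad g(x^k)\to G,\qquad s_k\to s
\end{equation}
for some $u\in S$ and $G,s\ge0$. By (i), $f(x^k)-\ol\theta g(x^k)\le M(\theta_k-\ol\theta)\to0$. The functions $f-\ol\theta g$, $-g$ and $q$ are weakly lower semicontinuous. Hence \eqref{sub} implies, with the limit taken along the subsequence,
\begin{equation}\label{clu}
u\in C,\qquad G\le g(u),\qquad q(u)\le\lim q(x^k)=sG\le sg(u).
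\end{equation}
Thus $s\ge s^*$, which shows that $\liminf_ks_k\ge s^*>0$. Since $\mu_ks_k\le\theta_k-\ol\theta$, part (i) gives
\begin{equation}\label{mu}
\mu_k=O(1/k^2).
\end{equation}
In particular $k_0<+\infty$, and the sum of $\tau_k$ over the full steps diverges.

By \eqref{gap}, $s_k\le\sigma_k\le4s^*$ for $k>k_0$. So in \eqref{clu} we have $\|u\|^2\le8s^*g(u)$. Together with \eqref{growth} and $\|x^*\|^2=2s^*\ol g$ this yields
\[
s^*g(u)\le\alpha(x^*,u)\le\|x^*\|\|u\|\le4s^*\sqrt{\ol g\,g(u)}.
\]
Hence $G\le g(u)\le16\ol g$, and therefore $\limsup_kg(x^k)\le16\ol g$.

\emph{II. A Lyapunov function.} Put
\[
\gamma_k:=\sigma_k-s^*,\qquad Z_k:=\tfrac12\|z^k-x^*\|^2,\qquad E_k:=Z_k+17\ol g\gamma_k.
\]
Fix $\nu>0$. For all large $k$ we have $g(x^{k+1})\le17\ol g$ and $s_{k+1}\ge s^*-\nu$, and we consider only such $k$. If step $k$ is frozen, then $E_{k+1}\le E_k$. If it is full, then \eqref{key} with $u=x^*$ reads
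\[
Z_{k+1}\le(1-\tau_k)Z_k-\tau_k\ol g\gamma_k+\frac{\Delta_k}{\mu_k}.
\]
Moreover, \eqref{dec} can be written as
\[
\mu_{k+1}\gamma_{k+1}=\mu_k\gamma_k-\frac{\Delta_k}{g(x^{k+1})}-(\mu_k-\mu_{k+1})(s_{k+1}-s^*).
\]
Since $\mu_k/\mu_{k+1}=1+\tau_k/20$, it follows that
\[
\gamma_{k+1}\le\Big(1+\frac{\tau_k}{20}\Big)\gamma_k-\frac{\Delta_k}{17\ol g\mu_k}+\frac{\tau_k\nu}{20}.
\]
When we combine the two estimates, the terms containing $\Delta_k$ cancel. With $\eta:=3/340$ we get
\[
E_{k+1}\le(1-\tau_k)Z_k+(1-\eta\tau_k)17\ol g\gamma_k+\tau_k\ol g\nu\le(1-\eta\tau_k)E_k+\tau_k\ol g\nu .
\]
So the positive part of $E_k-\ol g\nu/\eta$ does not increase at frozen steps, and it is multiplied by at most $1-\eta\tau_k$ at full steps. It therefore tends to $0$. As $\nu$ was arbitrary, $\limsup_kE_k\le0$, and hence $\limsup_k\sigma_k\le s^*$.

\emph{III. Conclusion.} Since $s_k\le\sigma_k$ and $\liminf_ks_k\ge s^*$, both sequences converge to $s^*$. Now \eqref{diff} and \eqref{mu} give the rate $o(1/k^2)$. Along any subsequence satisfying \eqref{sub} we have $s=s^*$. Then \eqref{clu} and \eqref{growth} force $u=x^*$ and $\lim q(x^k)=q(x^*)$. Weak convergence together with convergence of the norms gives $x^k\to x^*$ along this subsequence. Every subsequence contains one of this kind, so the whole sequence converges strongly to $x^*$.
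\end{proof}

\begin{remark}
We compare the two theorems in the setting of \cite{bc}, where $L_f=0$.

(a) Let $m:=\sup_Sg/g(\ol x)$ and $\kappa:=L_gb$. The bound \eqref{old} equals $\theta_0(m+\kappa)/k$, so it improves on the trivial bound $\theta_0$ only for $k\ge m+\kappa$. For such $k$ the last term of \eqref{rate} is at most $\theta_0k^2\exp(1-\sqrt k/c)\lesssim\theta_0/k^2$. Hence, throughout this range,
\[
\theta_k-\ol\theta\lesssim\frac{\theta_0+(1+\ln m)^2\kappa\,\ol\theta}{k^2}.
\]
If $\ol\theta=0$, the first term of \eqref{rate} vanishes and the values converge linearly. The constant $c$ produced by our proof is large, and we have not tried to optimize it.

(b) For the algorithm of \cite{bc}, the hypothesis $\ol\theta>0$ cannot be dropped. Take $S=\R\times[0,+\infty)$, $f(x)=x_1^2$, $g(x)=2+x_2-\sqrt{1+x_2^2}$, $L=1$ and $x^0=(1,0)$. Then $1\le g<2$ on $S$ and $C=\{0\}\times[0,+\infty)$. In that algorithm the first coordinate is multiplied by a positive number at each step, so the iteration never terminates. The second coordinate is updated by the map $t\mapsto t+\frac12(1-t/\sqrt{1+t^2})$, so it tends to $+\infty$. Algorithm \ref{alg} converges on this example by Theorem \ref{main}(ii).
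\end{remark}

\subsection{Prescribed accuracy and optimality}\label{sub2}

If the accuracy $\e$ is fixed in advance, the factor $\Lambda$ can be removed by searching over the parameter. Such searches are classical for fractional programs \cite{iba}, and inexact root finding is the basis of level-set methods \cite{abdfr}. The schedule below avoids a factor $\ln(1/\e)$ in the leading term without knowledge of $b$. The price is a nested scheme which does not produce a convergent sequence.

The \emph{test} $T(\theta,n)$ consists of $n$ steps of the standard accelerated method \cite{at} for $f-\theta g$. Let $\lambda_0:=1$, and let $\lambda_{j+1}\in(0,1)$ solve $\lambda_{j+1}^2=(1-\lambda_{j+1})\lambda_j^2$, so that $\lambda_j\le2/(j+2)$. Starting from $\tilde x^0=\tilde z^0=x^0$, set for $0\le j<n$
\begin{gather*}
\tilde y^j:=(1-\lambda_j)\tilde x^j+\lambda_j\tilde z^j,\qquad
\tilde z^{j+1}:=\argmin_{x\in S}\Big[\ell_{\theta,\tilde y^j}(x)+\frac{\lambda_jL(\theta)}2\|x-\tilde z^j\|^2\Big],\\
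\tilde x^{j+1}:=(1-\lambda_j)\tilde x^j+\lambda_j\tilde z^{j+1}.
\end{gather*}
The test \emph{passes} if $f(\tilde x^n)\le\theta g(\tilde x^n)$. Tests with $\theta\le0$ fail by convention and are not run.

\begin{algorithm}\label{alg2}
\texttt{Initialization}: Choose $x^0\in D$ and $\e>0$. Set $\theta_0:=f(x^0)/g(x^0)$, $i:=\lceil\theta_0/\e\rceil$ and $\hat x:=x^0$.

\noindent\texttt{For} $n=1,2,4,8,\dots$ \texttt{do}:
\begin{enumerate}
\item Run $T((i-2^l)\e,n)$ for $l=0,1,2,\dots$ until a test fails.
\item If this happens at $l=0$, set $i':=i$. Otherwise bisect the integer interval $[i-2^l,i-2^{l-1}]$ by tests of length $n$, keeping a failed lower end and a passed upper end, until it has the form $[i'-1,i']$. Then let $\hat x$ be the output of $T(i'\e,n)$.
\item Set $i:=i'$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{upper}
In Problem \ref{pr}, let $\ol x\in C$ and $b:=\|\ol x-x^0\|^2/g(\ol x)$. Algorithm \ref{alg2} reaches and then maintains $f(\hat x)/g(\hat x)\le\ol\theta+2\e$ after $N$ proximal-gradient steps, where
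\[
N\lesssim\sqrt{\frac{L(\ol\theta)\,b}\e}+\sqrt{1+L_gb}\ \ln\Big(2+\frac{\theta_0}\e\Big).
\]
\end{theorem}

\begin{proof}
Consider a test with $\theta>0$, and let $\Phi:=f-\theta g$ and $F_j:=\Phi(\tilde x^j)-\Phi(\ol x)$. As in Lemma \ref{step}, inequality \eqref{model}, convexity and \eqref{sc} give
\[
F_{j+1}\le(1-\lambda_j)F_j+\frac{\lambda_j^2L(\theta)}2\big(\|\tilde z^j-\ol x\|^2-\|\tilde z^{j+1}-\ol x\|^2\big).
\]
After division by $\lambda_j^2$ these inequalities telescope, whence $F_n\le2L(\theta)\|\ol x-x^0\|^2/n^2$. If the test fails, then $F_n>g(\ol x)(\theta-\ol\theta)$, so $\theta-\ol\theta\le2bL(\theta)/n^2$. Writing $L(\theta)=L(\ol\theta)+L_g(\theta-\ol\theta)$, we see that every failed test with $n^2\ge4L_gb$ satisfies
\begin{equation}\label{fail}
\theta-\ol\theta\le4bL(\ol\theta)/n^2 .
\end{equation}
This also holds, trivially, if $\theta\le0$.

After each round, $\ol\theta\le f(\hat x)/g(\hat x)\le i'\e$ and the test at $(i'-1)\e$ has failed. The round uses one test if $l=0$. Otherwise it uses $2l$ tests, and $i-i'\ge2^{l-1}$. Its cost is therefore $\lesssim n\ln(2+i-i')$.

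Let $n_1\ge1$ be the least power of two with $n_1^2\ge4L_gb$. Let $n_2\ge n_1$ be the least power of two with $n_2^2\ge4bL(\ol\theta)/\e$. By \eqref{fail}, we have $i'\e\le\ol\theta+2\e$ after round $n_2$, and later rounds do not increase $i$. The rounds with $n\le n_1$ cost $\lesssim n_1\ln(2+\theta_0/\e)$ in total. For $n_1<n\le n_2$, inequality \eqref{fail} for the preceding round and $i'\e\ge\ol\theta$ give $i-i'\le1+4n_2^2/n^2$. These rounds cost
\[
\lesssim\sum_{j\ge0}2^{-j}n_2\ln(3+4^{j+1})\lesssim n_2 .
\]
The claim follows from $n_1\lesssim\sqrt{1+L_gb}$ and $n_2\lesssim n_1+\sqrt{L(\ol\theta)b/\e}$.
\end{proof}

The lower bound already holds under the hypotheses of \cite{bc}. We adapt the construction by local smoothing from convex optimization (see \cite{gn}), scaled so that the denominator stays positive. The method may know $f$ and $S$ completely, so proximal steps are free.

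\begin{theorem}\label{lower}
Let $L,R,\vartheta>0$, and let $k\ge1$ be an integer with $(k+1)^{3/2}\ge LR^2$. Let $S$ be the closed ball of radius $R$ around $x^0=0$ in $\R^{2k+2}$, and let $f\equiv\vartheta$. Consider any deterministic method which evaluates $g$ and $\nabla g$ at $k$ points and returns $\hat x\in S$. Then there is a concave function $g$ with $L$-Lipschitz continuous gradient, $\min_Sg\ge\frac12$ and $\max_Sg=1$, for which $\ol\theta=\vartheta$ and
\[
\frac{f(\hat x)}{g(\hat x)}-\ol\theta\ge\frac{\ol\theta LR^2}{8(k+1)^2}.
\]
\end{theorem}

\begin{proof}
Set $n:=k+1$ and $\beta:=R/(4n^{3/2})$. For orthonormal vectors $e_1,\dots,e_n$ and $1\le i\le n$ define
\[
\psi_i(x):=\max_{1\le j\le i}\big(\langle e_j,x\rangle-2j\beta\big),\qquad
\phi_i(x):=\min_y\Big[\psi_i(y)+\frac1{2\beta}\|x-y\|^2\Big].
\]
Since $\psi_i$ is convex and $1$-Lipschitz continuous, so is its Moreau envelope $\phi_i$, and $\psi_i-\beta/2\le\phi_i\le\psi_i$. The minimizing $y$ satisfies $\|x-y\|\le\beta$, and $\nabla\phi_i(x)=(x-y)/\beta$ is $1/\beta$-Lipschitz continuous in $x$. By orthogonal invariance, $\phi_*:=\min_S\phi_n$ does not depend on the choice of the $e_j$. Evaluation at $-Rn^{-1/2}\sum_je_j$ shows that $\phi_*\le-R/\sqrt n-2\beta$. Let
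\[
g:=1-L\beta(\phi_n-\phi_*).
\]
This function is concave with $L$-Lipschitz continuous gradient. Also $\max_Sg=1$ and $\min_Sg\ge1-2RL\beta\ge\frac12$.

We choose the $e_j$ while running the method. Let $u_1,\dots,u_k$ be its queries and let $u_n:=\hat x$. Once $u_i$ is known, take a unit vector $e_i$ orthogonal to $u_1,\dots,u_i$ and $e_1,\dots,e_{i-1}$, which is possible since $2i-1<2n$. For $i\le k$, answer the query with the value and the gradient of $1-L\beta(\phi_i-\phi_*)$ at $u_i$.

These answers are correct for $g$. Indeed, if $\|y-u_i\|\le\sqrt2\beta$ and $j>i$, then $\langle e_j-e_i,y\rangle=\langle e_j-e_i,y-u_i\rangle\le2\beta$, so $\psi_n(y)=\psi_i(y)$. The minimizer defining $\phi_i(u_i)$ lies in the interior of this ball. It is thus a local, and by convexity a global, minimizer in the definition of $\phi_n(u_i)$.

Finally, $\phi_n(u_n)\ge-2n\beta-\beta/2$, so $\phi_n(u_n)-\phi_*\ge R/\sqrt n-2n\beta=R/(2\sqrt n)$. Hence $1/g(\hat x)-1\ge1-g(\hat x)\ge LR^2/(8n^2)$.
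\end{proof}

\begin{remark}
The instances of Theorem \ref{lower} have $\Lambda=1$, $b\le R^2$ and $\theta_0\le2\ol\theta$. So the first term of \eqref{rate} is optimal up to an absolute constant on problems with $\Lambda\le2$, and up to a factor of order $\Lambda^2$ in general. Now fix $\ol\theta>0$, $L_g>0$, a positive bound $b$ and a bound $\theta_0\ge2\ol\theta$ for the corresponding quantities in the setting of \cite{bc}. By Theorems \ref{upper} and \ref{lower}, for small $\e$ the worst-case number of gradients which deterministic methods need for accuracy $\e$ is $\sqrt{\ol\theta L_gb/\e}$, up to absolute constants. There is no conflict with Theorem \ref{main}(ii), because the hard instance depends on $k$.
\end{remark}

\section{Future work}

Three questions are left open by our analysis.
\begin{itemize}
\item[1.] Can the factor $\Lambda^2$ in \eqref{rate} be removed by a method which knows neither the target accuracy nor $b$?
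\item[2.] Does Theorem \ref{main} remain valid when $L(\theta_k)$ is found by backtracking, or when the proximal steps are inexact?
\item[3.] Our proximal step treats $f_1$, $g_1$ and $S$ jointly. Which global rates are possible if each of them has to be accessed on its own?
\end{itemize}

\begin{thebibliography}{99}

\bibitem{abdfr} A.Y. Aravkin, J.V. Burke, D. Drusvyatskiy, M.P. Friedlander, S. Roy, {\it Level-set methods for convex optimization}, Mathematical Programming 174, 359--390, 2019

\bibitem{an} T. Arunrat, N. Nimana, {\it Subgradient methods for a class of simple bilevel fractional programs}, arXiv:2612.39451

\bibitem{al} H. Attouch, S.C. L\'aszl\'o, {\it Convex optimization via inertial algorithms with vanishing Tikhonov regularization: fast convergence to the minimum norm solution}, arXiv:2104.11987

\bibitem{at} A. Auslender, M. Teboulle, {\it Interior gradient and proximal methods for convex and conic optimization}, SIAM Journal on Optimization 16(3), 697--725, 2006

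\bibitem{bauc} H.H. Bauschke, P.L. Combettes, {\it Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd edition, Springer, 2017

\bibitem{btung} H.H. Bauschke, T.T. Tung, {\it FISTA converges only weakly}, arXiv:2612.10287

\bibitem{bt} A. Beck, M. Teboulle, {\it Fast gradient-based algorithms for constrained total variation image denoising and deblurring problems}, IEEE Transactions on Image Processing 18(11), 2419--2434, 2009

\bibitem{bc} R.I. Bo\c t, E.R. Csetnek, {\it Proximal-gradient algorithms for fractional programming}, Optimization 66(8), 1383--1396, 2017; numbering as in arXiv:1601.08166

\bibitem{bdl} R.I. Bo\c t, M.N. Dao, G. Li, {\it Extrapolated proximal subgradient algorithms for nonconvex and nonsmooth fractional programs}, Mathematics of Operations Research 47(3), 2415--2443, 2022

\bibitem{blt} R.I. Bo\c t, G. Li, M. Tao, {\it Full splitting algorithms for fractional programs with structured numerators and denominators}, authors' preprint

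\bibitem{czx} H. Chen, C. Zheng, Y. Xia, {\it Accelerated Dinkelbach method}, arXiv:2510.26257

\bibitem{dink} W. Dinkelbach, {\it On nonlinear fractional programming}, Management Science 13, 492--498, 1967

\bibitem{gn} C. Guzm\'an, A. Nemirovski, {\it On lower complexity bounds for large-scale smooth convex optimization}, Journal of Complexity 31(1), 1--14, 2015

\bibitem{hss} O. Hinder, A. Sidford, N.S. Sohoni, {\it Near-optimal methods for minimizing star-convex functions and beyond}, arXiv:1906.11985

\bibitem{iba} T. Ibaraki, {\it Parametric approaches to fractional programs}, Mathematical Programming 26(3), 345--362, 1983

\bibitem{ihc} M. Ivgi, O. Hinder, Y. Carmon, {\it DoG is SGD's best friend: a parameter-free dynamic step size schedule}, International Conference on Machine Learning, 2023

\bibitem{lan} G. Lan, {\it Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization}, Mathematical Programming 149, 1--45, 2015

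\bibitem{las} S.C. L\'aszl\'o, {\it A proximal-gradient inertial algorithm with Tikhonov regularization: strong convergence to the minimal norm solution}, arXiv:2407.10350

\bibitem{mr} D. Mart\'inez-Rubio, {\it Smooth quasar-convex optimization with constraints}, arXiv:2510.01943

\bibitem{nes} Y. Nesterov, {\it Introductory Lectures on Convex Optimization: A Basic Course}, Kluwer, 2004

\bibitem{rad} T. Radzik, {\it Newton's method for fractional combinatorial optimization}, 33rd Annual Symposium on Foundations of Computer Science, 659--669, 1992

\bibitem{she} Y. Shehu, {\it Strong hierarchical selection for inertial forward--backward at the critical Tikhonov exponent}, arXiv:2611.40145

\bibitem{wcx} J. Wang, H. Chen, Y. Xia, {\it Minimax-optimal root finding for monotone concave functions}, arXiv:2612.46638

\bibitem{yuan} G. Yuan, {\it Coordinate descent methods for fractional minimization}, arXiv:2201.12691

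\end{thebibliography}
\end{document}
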